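\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{Step #1.}}\ }

\begin{document}

\title{\bf The Exact Limit of Robust Identification of Gene-Environment Interactions under Disease Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust methods for gene-environment (G-E) interaction analysis are motivated in large part by unrecognized disease subtypes. However, subtypes that differ only in their main effects can exactly imitate an interaction. We determine when this can happen. For the accelerated failure time (AFT) model, we give a formula for the smallest fraction of subjects who must have an interaction, over all heterogeneous populations that generate the same data. The formula is exact for every log-concave error density and every $t$ density with at least one degree of freedom, and it yields a sharp threshold. Below the threshold, no valid test has power exceeding its level, at any sample size. Above it, a procedure with finite-sample error control identifies all interactions from censored, ultrahigh-dimensional data with probability tending to one. The main step solves Kolmogorov's problem on sums with given marginals for factorial contrasts, at all probability levels. We also show that a test that is valid under heterogeneity cannot be more efficient than least squares.
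\end{abstract}

\noindent{\bf Keywords}: Gene-environment interaction; Heterogeneity; Robustness; Joint mixability; Prognosis.

\section{Introduction}

The purpose of G-E interaction analysis is to find genes that change the effect of an exposure. In practice, an interaction is declared when the coefficient of a product term is estimated to be nonzero. For a heterogeneous disease, such a coefficient need not mean that the gene changes the effect of the exposure in any patient.

Zhang, Chai and Ma (2020) study a joint AFT model with many genes and their interactions. They combine the exponential squared loss of Wang, Jiang, Huang and Zhang (2013) with the weights of Stute (1993) and a hierarchical penalty. They give consistency results and, in simulations with normal and Cauchy errors, report gains over least squares and quantile regression. Their first reason for robustness is that subtypes are often unrecorded, so that small subtypes act as contamination. They leave the breakdown point and the relative efficiency of robust methods for future work.

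This motivation raises a question that comes before the choice of a loss. Suppose that main effects may vary freely across subtypes, and that a fraction $\xi$ of subjects may behave arbitrarily. {\it Which interactions can then be identified by any method?}

Two lines of research are related. The first concerns subject-level effects. Sufficient conditions for mechanistic interaction with binary outcomes are given by VanderWeele and Robins (2008) and Berzuini and Dawid (2013). For a single factor and a continuous outcome, sharp bounds follow from the solution of Kolmogorov's problem for two marginals (Makarov, 1981; R\"uschendorf, 1982; Zhang and Richardson, 2024). An interaction involves four marginals, for which there is no general solution.

The second line concerns sums of three or more variables with given marginals. Embrechts and Puccetti (2006) bound the tail probability of such a sum. This bound and its extensions are known to be attained mainly when all densities are monotone in the same direction on the relevant tails (Wang, Peng and Yang, 2013; Wang and Wang, 2016; Blanchet et al., 2025). Our marginals are an error distribution and its reflection, and nearly their whole range is relevant, so these results do not apply. The closest work is Puccetti, Rigo, Wang and Wang (2019). They prove that $N$ standard Cauchy variables can have constant sum $c$ if and only if $|c|\le N\log(N-1)/\pi$. For other distributions, they give an upper bound on the probability that the sum equals $c$.

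In this study, we prove that the bound is attained for factorial contrasts of every order, at every level, for a class of densities that contains the standard AFT error distributions (Theorem 1). From this we obtain the exact identification threshold, together with a procedure that attains it under censoring and ultrahigh dimensionality (Theorem 2). We then give the limits that heterogeneity places on efficiency and breakdown (Proposition 1).

\section{Methods}

\subsection{Data and model settings}

Let $X\in\{0,1\}$ be an exposure and $Z\in\{0,1\}^p$ a vector of genotypes, and write $Z_{-k}$ for $Z$ without its $k$th element. Let $T$ and $C$ be the log event and censoring times. We observe $2n$ independent copies of $(y,\delta,X,Z)$, where $y=\min(T,C)$ and $\delta=I(T\le C)$.

A {\it population} is specified by $T=\mathcal T(X,Z,V)$. Here $\mathcal T$ is any measurable function, and the unobserved $V$ collects subtype and noise. Let $T_{xz}$ be the value of $\mathcal T$ when $(X,Z_k)$ is set to $(x,z)$ and $(Z_{-k},V)$ is unchanged. The interaction of gene $k$ in a subject, and the fraction of subjects who have one, are
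\[
\Gamma_k=T_{11}-T_{10}-T_{01}+T_{00},\qquad \Pi_k=P(\Gamma_k\ne0).
\]
Fix $\xi\in[0,1)$. The null hypothesis for gene $k$ is $H_k:\Pi_k\le\xi$. With $\xi=0$, it says that no subject has an interaction. With $\xi>0$, it also allows an arbitrary contaminating subtype of size $\xi$. Main effects are unrestricted.

The alternative of interest is the joint AFT model
\begin{equation}\label{aft}
T=\alpha_0+\alpha_1X+\sum_{k=1}^p\beta_kZ_k+\sum_{k=1}^p\gamma_kXZ_k+\epsilon=\mathbf u^\top\zeta^*+\epsilon .
\end{equation}
The error $\epsilon$ is independent of $(X,Z)$, with distribution function $F=1-\bar F$ and density $f$. This is the population with $V=\epsilon$, in which $\Gamma_k=\gamma_k$ for every subject. The question is whether the data can exclude all explanations that satisfy $H_k$.

\subsection{Robust estimation and identification}

Let $\clip(x)=\min\{1,\max(0,x)\}$. We use the inequality that underlies the bound of Embrechts and Puccetti (2006):
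\begin{equation}\label{clip}
\sum_iv_i\ge L>0\quad\Longrightarrow\quad\sum_i\clip(v_i/L)\ge1 .
\end{equation}
Indeed, either some $v_i$ is at least $L$, or clipping decreases no term. For an integer $m\ge2$ and $\gamma\ge0$, define
\begin{equation}\label{D}
D_{F,m}(\gamma)=1-\inf_{\substack{a,b\in\R\\ L=\gamma+m(b-a)>0}}\ \frac mL\left\{\int_a^{a+L}\bar F(x)\,dx+\int_{b-L}^bF(x)\,dx\right\}.
\end{equation}
G-E interactions correspond to $m=2$, and we write $D_F=D_{F,2}$. This function is continuous and nondecreasing, with $D_F(0)=0$ and $D_F(\infty)=1$; see \eqref{Psi} in the Appendix. The threshold is
\[
\gamma_F(\xi)=\max\{\gamma\ge0:D_F(\gamma)\le\xi\}.
\]

The following procedure does not require knowledge of $F$. Fix a level $\alpha$ and split the data into two halves of size $n$. Let $\mathcal G$ be the set of triples $(a,b,L)$ of multiples of $1/n$ in $[-n,n]$, and put $\rho=\{n^{-1}\log(2p|\mathcal G|/\alpha)\}^{1/4}$. Within each half, let $n_i=\#\{j:y_j\ge y_i\}$ and
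\[
\widehat G(t)=\Big(\frac2\alpha\Big)^{1/\sqrt n}\prod_{i:\,\delta_i=0,\ y_i\le t}\Big(1+\frac{\sqrt n}{n_i}\Big)^{-1/\sqrt n},\qquad
\omega_i=\frac{\delta_i}{n\max\{\widehat G(y_i),\rho\}} .
\]
These are Stute-type weights, with the Kaplan-Meier estimate of the censoring survival function replaced by an upper confidence band.

From the first half, compute a pilot estimate $\widehat\zeta$ with interaction coefficients $\widehat\gamma_k$. Specifically, fix $\theta>0$ and maximize, up to an error of $1/n$,
\begin{equation}\label{pilot}
\sum_{i=1}^n\omega_i\exp\{-(y_i-\mathbf u_i^\top\zeta)^2/\theta\}
\end{equation}
over $\zeta$ with at most $s$ nonzero elements besides the intercept.

Let $W_k=(2X-1)(2Z_k-1)$, and take $\operatorname{sgn}(0)=1$. For a residual $r$, define the score
\[
\phi_k(r,X,Z_k)=\begin{cases}1-\clip\{(b-r)/L\},&W_k=\operatorname{sgn}(\widehat\gamma_k),\\
1-\clip\{(r-a)/L\},&W_k=-\operatorname{sgn}(\widehat\gamma_k).\end{cases}
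\]
Let $e_k(X,Z)$ be the conditional probability of the observed value of $(X,Z_k)$ given $Z_{-k}$, and let $\kappa$ be a lower bound on these probabilities. From the second half, compute
\begin{equation}\label{stat}
\widehat\Pi_k=\max_{\substack{(a,b,L)\in\mathcal G\\0<L\le|\widehat\gamma_k|+2(b-a)}}\ \sum_{i=1}^n\omega_i\,\frac{\phi_k(y_i-\mathbf u_i^\top\widehat\zeta,\,X_i,Z_{ik})}{e_k(X_i,Z_i)}-3-\frac\rho\kappa .
\end{equation}
Gene $k$ is identified if $\widehat\Pi_k>\xi$. The reason for subtracting three is that, by \eqref{clip}, the four scores of a subject without interaction sum to at most three, whatever that subject's main effects are.

\subsection{Computation}

Given the pilot, \eqref{stat} takes time polynomial in $n$ and $p$. Maximizing \eqref{pilot} is a combinatorial problem, but the choice of pilot is flexible. Error control holds for any pilot computed from the first half, including the output of the algorithm of Zhang, Chai and Ma (2020). The power result uses only that, for some constant $d_0$ and an independent copy $\mathbf u$,
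\begin{equation}\label{cons}
\mathbf u^\top(\widehat\zeta-\zeta^*)\to d_0\quad\text{in probability.}
\end{equation}
We prove \eqref{cons} for the pilot defined by \eqref{pilot}.

\subsection{Consistency and optimality properties}

We use the following conditions. The dimension and the coefficients may change with $n$, while $F$, $G$, $\kappa$, $\theta$, $\xi$ and $\alpha$ are fixed.

\begin{description}
\item[C1.] $V$, $(X,Z)$ and $C$ are mutually independent. The unknown function $G(t)=P(C>t)$ is continuous on $\R$. The value $C=\infty$ is allowed.
\item[C2.] For each $k$, the four conditional probabilities of $(X,Z_k)$ given $Z_{-k}$ are known and at least $\kappa>0$.
\item[C3.] Model \eqref{aft} holds with $f$ unimodal and at most $s$ nonzero coefficients besides the intercept, where $s\ge1$ and $s\log(2p)=o(n)$.
\item[C4.] For each $\eta>0$, there is a $\tau$ with $G(\tau)>0$ and $P(T>\tau)\le\eta$ for all $n$.
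\item[C5.] The function $f^{-1/2}:\R\to(0,\infty]$ is convex.
\end{description}

C2 is the model-X assumption of Cand\`es et al.\ (2018), and it permits dependence among genes and between genes and the exposure. C4 asks for sufficient follow-up. C5 defines the $(-1/2)$-concave densities (Koenker and Mizera, 2010). They include all log-concave densities, and hence the errors of the log-normal, Weibull, gamma and log-logistic models. They also include the $t_\nu$ densities with $\nu\ge1$. Neither symmetry nor a finite mean is required.

\begin{theorem}\label{t1}
Suppose that C5 holds, $m\ge2$ and $\gamma>0$. Let $S=\sum_{i=1}^m\epsilon_i-\sum_{i=1}^m\epsilon_i'$. Over all joint distributions in which each of the $2m$ variables has distribution $F$,
\[
\max P(S=\gamma)=\max P(S\ge\gamma)=1-D_{F,m}(\gamma).
\]
\end{theorem}

For two variables, the smallest possible value of $P(S\ne\gamma)$ is the total variation distance between $F$ and its shift by $\gamma$. Theorem 1 is the counterpart of this fact for interactions.

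We call a test of $H_k$ {\it valid} if it rejects with probability at most $\alpha$ in every population that satisfies $H_k$ and C1, for the given distributions of $(X,Z)$ and $C$.

\begin{theorem}\label{t2}
Suppose that C1 and C2 hold.
\begin{enumerate}
\item[(a)] For every population, every pilot, and all $n$ and $p$,
\[P(\widehat\Pi_k\le\Pi_k\text{ for all }k)\ge1-\alpha.\]
In particular, the probability of any false identification is at most $\alpha$.
\item[(b)] Suppose that C3 and C4 hold, and fix $\gamma_0>\gamma_F(\xi)$. With probability tending to one, all genes with $|\gamma_k|\ge\gamma_0$ are identified.
\item[(c)] Suppose that \eqref{aft} and C5 hold. The minimum of $\Pi_k$ over all populations with the same distribution of $(X,Z,T)$ equals $D_F(|\gamma_k|)$. Hence, if $|\gamma_k|\le\gamma_F(\xi)$, every valid test of $H_k$ has power at most $\alpha$ at every sample size.
\item[(d)] In (c), suppose that $D_F(|\gamma_k|)$ is zero or less than $\xi$, and that $p/\log n\to\infty$. Then the power is at most $\alpha+o(1)$ even if validity is required only in populations where $T$ is a function of $(X,Z)$ alone.
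\end{enumerate}
\end{theorem}

Thus $\gamma_F(\xi)$ is the exact boundary of identification. The impossibility holds even without censoring and with $F$ and $\zeta^*$ given to the analyst. The procedure reaches the same boundary with $F$, $\zeta^*$ and $G$ unknown and with $p$ nearly exponential in $n$. Part (d) shows that the barrier remains when subtypes are determined by the other measured genes. Proofs are in the Appendix.

\section{Examples and implications}

\begin{corollary}\label{c1}
(a) If $F$ has a finite mean, then $\gamma_F(0)=0$. For standard Cauchy errors, $\gamma_F(0)=4\log3/\pi\approx1.40$.

(b) If $f$ is log-concave, then as $\xi\to0$,
\[
\gamma_F(\xi)\sim2\int_0^\xi\{F^{-1}(1-u)-F^{-1}(u)\}\,du .
\]
This gives $4\xi\sqrt{2\log(1/\xi)}$, $4\xi\log(1/\xi)$ and $2\xi\log(1/\xi)$ for standard normal, logistic and extreme value errors, respectively.
\end{corollary}

The Cauchy constant is that of Puccetti et al.\ (2019). Its meaning here is that data from \eqref{aft} with Cauchy errors and $\gamma_k=1.3$ can also be generated by a population in which nobody has an interaction. Every consistent estimator of $\gamma_k$ converges to $1.3$ in that population as well.

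Table 1 evaluates the threshold for normal errors. It also gives the largest main effect that a fraction $\xi$ of subjects can account for. By maximal coupling, this is $2\Phi^{-1}\{(1+\xi)/2\}$, where $\Phi$ is the standard normal distribution function.

\begin{table}[h]
\centering
\caption{Identification thresholds for standard normal errors.}
\begin{tabular}{lcccc}
\toprule
$\xi$&0.01&0.05&0.10&0.30\\
\midrule
main effect&0.03&0.13&0.25&0.77\\
interaction&0.11&0.43&0.78&1.99\\
\bottomrule
\end{tabular}
\end{table}

The next result concerns efficiency, breakdown and follow-up. It does not need C5.

\begin{proposition}\label{p1}
Suppose that C1 and C2 hold.
\begin{enumerate}
\item[(a)] Consider $n$ uncensored subjects from \eqref{aft}, with $e_k\equiv1/4$ and $\gamma_k=t/\sqrt n$, $t>0$. Let $f$ be positive and absolutely continuous, with finite Fisher information and variance $\sigma^2<\infty$. For $\xi=0$, every valid test has power at most $\Phi\{t/(4\sigma)-\Phi^{-1}(1-\alpha)\}+o(1)$.
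\item[(b)] For any $F$ and $\zeta^*$, there is a population with $\Pi_k=0$ in which \eqref{aft} holds outside an event of probability $1/4$ that is independent of $(X,Z,\epsilon)$.
\item[(c)] If $C\le\tau$ and $P(T>\tau\mid X,Z)\ge1/2$ almost surely, then the observed data have the same distribution as in some population with $\Pi_k=0$.
\end{enumerate}
\end{proposition}

The bound in (a) is the limiting power of the one-sided least squares test. Any local efficiency gain of a robust loss over least squares therefore relies on homogeneity. By (b), an estimator whose bias stays bounded under $25\%$ contamination reports arbitrarily large interactions in some populations that have none. Part (c) shows that a follow-up condition such as C4 cannot be omitted.

\section{Discussion}

This study has determined which G-E interactions in an AFT model can be distinguished from heterogeneity in main effects. The exponential squared loss remains useful, as it provides a consistent pilot without moment conditions. A nonzero estimate is not sufficient evidence on its own, and \eqref{stat} supplies the additional step.

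Theorem 1 also covers higher orders. For an interaction among $q$ binary factors, the proof of Theorem 2(c) applies with $m=2^{q-1}$.

Several limitations remain. The factors are binary, their distribution is assumed known, and interaction is defined on the log-time scale. The procedure attains the threshold asymptotically but is conservative in moderate samples, and we have not evaluated it numerically. Finally, exactness is proved only under C5. Mixtures of normal and Cauchy errors, as simulated by Zhang, Chai and Ma (2020), need not satisfy C5. Theorem 2(a) and (b) still apply to them, but we do not claim that the threshold is optimal there.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer.
\item Berzuini, C. and Dawid, A.P. (2013). Deep determinism and the assessment of mechanistic interaction. {\it Biostatistics} 14. arXiv:1012.2340.
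\item Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2025). Convolution bounds on quantile aggregation. {\it Operations Research}. arXiv:2007.09320.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. {\it J. R. Stat. Soc. B} 80.
\item Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. {\it Finance Stoch.} 10.
\item Ibragimov, I.A. (1956). On the composition of unimodal distributions. {\it Theory Probab. Appl.} 1.
\item Koenker, R. and Mizera, I. (2010). Quasi-concave density estimation. {\it Ann. Statist.} 38.
\item Makarov, G.D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. {\it Theory Probab. Appl.} 26.
\item Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. {\it J. Theoret. Probab.} 32. arXiv:1704.02660.
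\item R\"uschendorf, L. (1982). Random variables with maximum sums. {\it Adv. Appl. Probab.} 14.
\item Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. {\it Ann. Statist.} 48.
\item Stute, W. (1993). Consistent estimation under random censorship when covariables are present. {\it J. Multivariate Anal.} 45.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item VanderWeele, T.J. and Robins, J.M. (2008). Empirical and counterfactual conditions for sufficient cause interactions. {\it Biometrika} 95.
\item Wang, B. and Wang, R. (2016). Joint mixability. {\it Math. Oper. Res.} 41.
\item Wang, R., Peng, L. and Yang, J. (2013). Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. {\it Finance Stoch.} 17.
\item Wang, X., Jiang, Y., Huang, M. and Zhang, H. (2013). Robust variable selection with exponential squared loss. {\it J. Amer. Statist. Assoc.} 108.
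\item Zhang, Q., Chai, H. and Ma, S. (2020). Robust identification of gene-environment interactions under high-dimensional accelerated failure time models. arXiv preprint.
\item Zhang, Z. and Richardson, T.S. (2024). Bounds on the distribution of a sum of two random variables: revisiting a problem of Kolmogorov with application to individual treatment effects. arXiv:2405.08806.
\end{list}}

\section*{Appendix}

Auxiliary notation is local to each proof.

\subsection*{Proof for Theorem 1}

Let $L=\gamma+m(b-a)>0$. On $\{S\ge\gamma\}$ we have $\sum(\epsilon_i-a)+\sum(b-\epsilon_i')\ge L$. Applying \eqref{clip} and taking expectations gives $P(S\ge\gamma)\le1-D_{F,m}(\gamma)$. It remains to place this much probability on the hyperplane
\[
H=\Big\{(x;x')\in\R^{2m}:\ \sum x_i-\sum x_i'=\gamma\Big\}.
\]

Call a pair $(\mu,\nu)$ {\it mixable} if there is a finite measure on $H$ whose first $m$ marginals sum to $\mu$ and whose last $m$ marginals sum to $\nu$. A compactly supported mixable pair satisfies the balance equations
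\begin{equation}\label{bal}
\mu(\R)-\nu(\R)=0,\qquad \int(mx-\gamma)\,d\mu-\int mx\,d\nu=0 .
\end{equation}
It suffices to find a mixable pair in which both measures are dominated by $f(x)\,dx$ and have mass $1-D_{F,m}(\gamma)$. Indeed, symmetrizing within blocks and multiplying by $m$ gives a measure on $H$ with marginals $\mu,\dots,\mu,\nu,\dots,\nu$. The unused mass can then be coupled arbitrarily.

As in Wang, Peng and Yang (2013), we treat a central part and the tails separately. Step 1 locates the central part, Step 2 proves a monotonicity lemma, Step 3 shows that the central part is mixable, and Step 4 treats the tails. Step 3 removes horizontal layers and endpoint masses from a density, a device that Puccetti et al.\ (2019) use for the Cauchy distribution.

\step1 We first reduce to the case where $h=f^{-1/2}$ is finite and smooth, $h''>0$, and $F$ has a finite mean. Convexity of $h$ and integrability of $f$ imply $h(x)\ge c(1+|x|)$ for some $c>0$. For $j\ge c$, convolve the convex Lipschitz function $\inf_y\{h(y)+j|x-y|\}$ with a centered normal density of standard deviation $j^{-2}$, and add $x^2/j$. The resulting $h_j$ is smooth, has $h_j''>0$, is at least $c(1+|x|)$, and converges to $h$ almost everywhere.

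The densities proportional to $h_j^{-2}$ have finite means and converge to $f$ in $L^1$. The corresponding values of \eqref{D} converge, since they differ from that of $F$ by at most $2m\sup|F_j-F|$. The couplings form a tight sequence and $H$ is closed. A weak limit point therefore proves the theorem for $f$.

Now parametrize by $(a,L)$, with
\begin{equation}\label{par}
b=a+(L-\gamma)/m,\qquad A=a+L,\qquad B=b-L .
\end{equation}
Note that $A-b=a-B>0$. The function minimized in \eqref{D} is
\begin{equation}\label{Psi}
\Psi(a,L)=m\int_0^1\{\bar F(a+tL)+F(b-tL)\}\,dt
=1-\frac\gamma L+\frac mL\Big(\int_b^A\bar F+\int_B^aF\Big).
\end{equation}
The second expression shows that $\Psi\ge1-\gamma/L$. As the mean is finite, it also shows that $\Psi<1$ when $b=-a$ is large. The first expression extends to $L=0$, where $\partial_L\Psi=-\frac m2f(a)-(\frac m2-1)f(b)<0$. It tends to $m$ as $|a|\to\infty$ with $L$ bounded. Hence $\Psi$ has a minimizer with $0<L<\infty$.

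At this point, let $\mu$ and $\nu$ have density $f$ on $[a,A]$ and $[B,b]$, respectively. Differentiate $L\Psi=m(\int_a^A\bar F+\int_B^bF)$. The derivative in $a$ shows that $\mu$ and $\nu$ have a common mass $w$. The derivative in $L$ gives
\begin{equation}\label{val}
1-D_{F,m}(\gamma)=\Psi=w+m\{\bar F(A)+F(B)\}.
\end{equation}
Integration by parts gives $L\Psi=m\int(x-a)\,d\mu+m\int(b-x)\,d\nu+mL\{\bar F(A)+F(B)\}$. Comparing with \eqref{val} shows that \eqref{bal} holds. From now on, these optimal quantities carry a star.

\step2 Fix $c\in[0,\max f)$ and put $g=(f-c)_+$. On $\{g>0\}$, the function $g^{-1/2}=h(1-ch^2)^{-1/2}$ has a positive second derivative. Let $Q$ be the inverse of $x\mapsto\int_{-\infty}^xg$, and let $J=(g\circ Q)^{1/2}$. Since $J'=-(g^{-1/2})'\circ Q$, the function $J$ is strictly concave. It follows that $Q'=J^{-2}$ is convex.

Consider endpoints with $a,b\in(B,A)$, $g>0$ on $(B,A)$, and $\int_a^Ag=\int_B^bg=w$. Define two corner points and their contrasts:
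\begin{align*}
P_1&=(A,a,\dots,a;\,b,\dots,b),& S_1&=A+(m-1)a-mb,\\
P_2&=(a,\dots,a;\,B,b,\dots,b),& S_2&=ma-(m-1)b-B .
\end{align*}
For $r=(r_1,r_2)^\top$, put $k_a=(m-1)r_1+mr_2$ and $k_b=mr_1+(m-1)r_2$. Define a symmetric matrix $M$ by
\[
R=r^\top Mr=\frac{r_1^2}{g(A)}-\frac{k_b^2}{g(b)}+\frac{r_2^2}{g(B)}-\frac{k_a^2}{g(a)} .
\]
Its off-diagonal entry is finite and negative. A diagonal entry is $+\infty$ if $g(A)$ or $g(B)$ vanishes, and terms with zero numerator are omitted.

For nonzero $r\ge0$, the {\it inward motion} shrinks $[a,A]$ and $[B,b]$ by removing $g$-mass at $A,a,b,B$ at the constant rates $r_1,k_a,k_b,r_2$, respectively. Both intervals are exhausted at time $t_0=w/\{m(r_1+r_2)\}$. Along the motion, $S_i'=-(Mr)_i$.

\begin{lemma}
Let $r\ge0$ be nonzero, and let $\sigma=\int_b^Ag=\int_B^ag$.

(i) If $R$ is finite initially, then $(\sigma^3R)'<0$ on $[0,t_0)$ along the inward motion.

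(ii) Suppose that the restrictions of $g$ to $[a,A]$ and $[B,b]$ satisfy \eqref{bal}, and that $S_i=\gamma$ whenever $r_i>0$. Then $R>0$.
\end{lemma}

\begin{proof}
(i) We have $\sigma'=k_b-r_1=k_a-r_2=(m-1)(r_1+r_2)$, so $\sigma$ stays positive. Write $A=Q(u)$ and $b=Q(v)$, so that $\sigma=u-v$. Put $x=r_1/J(u)$, with $x=0$ if $r_1=0$, and $y=k_b/J(v)>0$. The first two terms of $R$ sum to $R_1=x^2-y^2$. By strict concavity,
\[
R_1'=2x^3J'(u)-2y^3J'(v)<2(x^3-y^3)\{J(u)-J(v)\}/\sigma .
\]
Since $\sigma'=yJ(v)-xJ(u)$, we obtain
\begin{align*}
\sigma R_1'+3\sigma'R_1&<2(x^3-y^3)\{J(u)-J(v)\}+3(x^2-y^2)\{yJ(v)-xJ(u)\}\\
&=-(x-y)^2\{(x+2y)J(u)+(2x+y)J(v)\}\ \le\ 0 .
\end{align*}
Reflecting the real line gives the same inequality for the last two terms of $R$. Adding the two proves (i).

(ii) Along the motion, let
\[
\varphi=r_1(S_1-\gamma)+r_2(S_2-\gamma)=r_1A+k_aa-k_bb-r_2B-(r_1+r_2)\gamma .
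\]
Then $\varphi(0)=0$ and $\varphi'=-R$. The endpoints sweep out the two initial intervals, so
\[
\int_0^{t_0}\varphi\,dt=\int_a^Axg(x)\,dx-\int_B^bxg(x)\,dx-\gamma w/m=0
\]
by \eqref{bal}. If $R(0)\le0$, then $R<0$ on $(0,t_0)$ by (i). Thus $\varphi>0$ there, which is a contradiction.
\end{proof}

\step3 We show that $(\mu^*,\nu^*)$ is mixable. Suppose that it is not, and let $I=[B^*,A^*]$. The pairs arising from measures on the compact set $H\cap I^{2m}$ form a weakly closed convex cone. By separation, there are continuous $\psi_1,\psi_2$ on $I$ with
\begin{equation}\label{sep}
\sum_i\psi_1(x_i)+\sum_i\psi_2(x_i')>0\ \text{ on }H\cap I^{2m},
\end{equation}
such that $\Theta(\mu,\nu)=\int\psi_1\,d\mu+\int\psi_2\,d\nu$ is negative at $(\mu^*,\nu^*)$. Strictness in \eqref{sep} is obtained by adding a small constant to $\psi_1$.

A {\it state} consists of $c\ge0$ and two nonempty intervals $[a,A],[B,b]\subset I\cap\{f\ge c\}$ such that:
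\begin{itemize}
\item the measures $\mu,\nu$ with density $f-c$ on these intervals satisfy \eqref{bal};
\item $S_1\le\gamma$ and $S_2\le\gamma$.
\end{itemize}
With $L=\gamma+m(b-a)$, the last two inequalities say that both intervals have length at most $L$. The states form a compact set, which contains the starred intervals with $c=0$. Choose a state that minimizes $\Theta$. Its mass $w$ is positive because $\Theta<0$. The two intervals have equal $g$-mass and $\mu$ has the larger mean, so $B<a$ and $b<A$. Since $f$ is strictly unimodal, $g>0$ on $(B,A)$. Thus Step 2 applies.

{\it A perturbation.} Suppose that $\Lambda\ne0$ is a finite measure on $H\cap([a,A]^m\times[B,b]^m)$ whose marginals sum, within the two blocks, to
\begin{equation}\label{piece}
\dot\mu=\iota\,\mathrm{Leb}_{[a,A]}+p_a\delta_a+p_A\delta_A,\qquad
\dot\nu=\iota\,\mathrm{Leb}_{[B,b]}+p_b\delta_b+p_B\delta_B,
\end{equation}
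where $\iota\in\{0,1\}$ and $\delta_x$ is the point mass at $x$. For small $\eta>0$, replace $c$ by $c+\iota\eta$ and intersect both intervals with $\{f\ge c+\iota\eta\}$. Then cut off masses $\eta p_a,\eta p_A,\eta p_b,\eta p_B$ at the four ends.

The endpoints move by $o(1)$. Also, $\eta^{-1}\min(g,\iota\eta)\to\iota$ boundedly on $(B,A)$. Hence the new pair is $(\mu,\nu)-\eta(\dot\mu,\dot\nu)+o(\eta)$ when tested against continuous functions. As $(\dot\mu,\dot\nu)$ satisfies \eqref{bal}, the new pair satisfies \eqref{bal} up to $o(\eta)$.

The Jacobian of \eqref{bal} with respect to $(a,b)$ is continuous in $(c,a,b)$ and has determinant $g(a)g(b)L>0$. By the inverse function theorem, a further change of $o(\eta)$ in $(a,b)$ makes \eqref{bal} exact. This change is allowed because $a,b\in(B,A)$. By \eqref{sep}, $\Theta(\dot\mu,\dot\nu)>0$, so $\Theta$ strictly decreases for small $\eta$. We therefore reach a contradiction once we find a $\Lambda$ for which $S_1,S_2\le\gamma$ is preserved.

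{\it Case 1: some $S_i$ equals $\gamma$.} If this holds for exactly one $i$, let $r$ be the $i$th unit vector. Then $(Mr)_i>0$ by Lemma 1(ii). If it holds for both, Lemma 1(ii) and $M_{12}<0$ give $M_{11},M_{22}>0$ and $M_{11}M_{22}>M_{12}^2$. In that case choose $r>0$ with
\[
|M_{12}|/M_{11}<r_1/r_2<M_{22}/|M_{12}|,
\]
so that both entries of $Mr$ are positive, possibly infinite.

The measure $\Lambda=r_1\delta_{P_1}+r_2\delta_{P_2}$ lies on $H$. It has the form \eqref{piece} with $\iota=0$ and $(p_A,p_a,p_b,p_B)=(r_1,k_a,k_b,r_2)$. For each $i$ with $S_i=\gamma$, the change in $S_i$ divided by $\eta$ tends to $-(Mr)_i<0$. A strict inequality $S_i<\gamma$ persists by continuity.

{\it Case 2: $S_1,S_2<\gamma$.} Now any $\Lambda$ of the form \eqref{piece} suffices. Let $\ell=A-a$ and $\ell'=b-B$, which are both less than $L$. For the normalized restriction of $g$ to $[Q(u),Q(u+w)]$, the mean minus the midpoint of the interval is
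\[
\int_0^{w/2}\Big(\frac12-\frac tw\Big)\{Q'(u+t)-Q'(u+w-t)\}\,dt .
\]
This is nonincreasing in $u$ because $Q'$ is convex. It is therefore no larger for $\mu$ than for $\nu$. Together with \eqref{bal}, this gives
\[
L=\frac mw\Big\{\int(x-a)\,d\mu+\int(b-x)\,d\nu\Big\}\le\frac m2(\ell+\ell').
\]
Write $L=j(\ell+\ell')+d$ with an integer $j\ge0$ and $0<d\le\ell+\ell'$. Then $j<m/2$, so $j+2\le m$.

Use the coordinates $x_i-a\in[0,\ell]$ and $b-x_i'\in[0,\ell']$. The points of $H$ are those whose coordinates sum to $L$. Call a coordinate {\it full} if it equals its upper limit. Consider the following segments in $H$, with all unmentioned coordinates equal to zero.
\begin{enumerate}
\item[(1)] Each block has $j$ full coordinates. One further coordinate from each block varies, and these two have sum $d$. They cover $[(d-\ell')_+,\min(d,\ell)]$ and $[(d-\ell)_+,\min(d,\ell')]$.
\item[(2)] If $d>\ell'$, the blocks have $j$ and $j+1$ full coordinates. Two further coordinates of the first block vary with sum $d-\ell'$. Each covers $[0,d-\ell']$.
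\item[(3)] If $d<\ell$, then $j\ge1$ because $L>\ell$. The blocks have $j-1$ and $j$ full coordinates. Two further coordinates of the first block vary with sum $d+\ell$. Each covers $[d,\ell]$.
\end{enumerate}
Include also the versions of (2) and (3) with the roles of the blocks exchanged. Give segment (1) the Lebesgue measure of a varying coordinate, and give each other segment half of that measure. In each block, the varying coordinates then contribute exactly Lebesgue measure on the whole interval, and the fixed coordinates contribute atoms at its ends. This is \eqref{piece} with $\iota=1$.

Both cases give a contradiction, so $(\mu^*,\nu^*)$ is mixable.

\step4 Take $c=0$ and return to \eqref{par}, under which $S_1=S_2=\gamma$. We increase $L$ from $L^*$ and choose $a=a(L)$ to preserve
\begin{equation}\label{eq}
\int_a^Af-\int_B^bf=0 .
\end{equation}
At $L^*$, the matrix $M$ is positive definite by Lemma 1(ii) and $M_{12}<0$. Whenever $M$ is positive semidefinite, its diagonal entries show that $f(A)<f(b)$ and $f(B)<f(a)$. The derivative of \eqref{eq} in $a$ is then negative, so the solution continues smoothly and uniquely.

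Let primes denote derivatives in $L$. Define $r_1=f(A)A'$ and $r_2=-f(B)B'$, and define $\lambda$ by $-f(a)a'=k_a+\lambda$. Differentiating \eqref{eq} gives $f(b)b'=k_b+\lambda$. Differentiating $S_1=S_2=\gamma$ and $A-a=L$ gives
\begin{equation}\label{ode}
Mr=\lambda\begin{pmatrix}(m-1)/f(a)+m/f(b)\\ m/f(a)+(m-1)/f(b)\end{pmatrix},\qquad
\frac{r_1}{f(A)}+\frac{k_a+\lambda}{f(a)}=1 .
\end{equation}
While $M$ is positive definite, all entries of $M^{-1}$ are positive. Then $r_1,r_2,\lambda$ have a common sign, which is positive by the second equation. Hence $a'<0<b'$. Since $b'-a'=1/m$, both derivatives are bounded.

Suppose that positive definiteness first fails at a finite $L_1$. The solution has a limit there, at which $M$ is singular and positive semidefinite, and it continues smoothly through $L_1$. Since $M_{12}<0$, the matrix $M(L_1)$ has a null vector with positive entries. Multiplying \eqref{ode} by this vector gives $\lambda=0$. Thus $\bar r=r(L_1)$ is nonnegative and nonzero, with $M(L_1)\bar r=0$.

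Because $\lambda=0$, the velocity of the four endpoints at $L_1$ is exactly the reverse of the inward motion with rates $\bar r$. Lemma 1(i), applied at a point where $R=0$, shows that $\bar r^\top M(L)\bar r$ has a positive derivative at $L_1$. But this function is positive before $L_1$ and zero at $L_1$, which is a contradiction.

The solution therefore exists for all $L\ge L^*$, with $r_1,r_2,\lambda>0$. Moreover, $A'\ge1-1/m$ and $-B'\ge1-1/m$, so $A\to\infty$ and $B\to-\infty$. Consider the following measure on $H$:
\[
\int_{L^*}^\infty\{r_1\delta_{P_1}+r_2\delta_{P_2}\}\,dL .
\]
Its first $m$ marginals sum to $f(x)\,dx$ on $(A^*,\infty)$ plus a measure on $(-\infty,a^*)$. The latter is dominated by $f(x)\,dx$ because $k_a\le-f(a)a'$. Likewise, its last $m$ marginals sum to $f(x)\,dx$ on $(-\infty,B^*)$ plus a dominated measure on $(b^*,\infty)$. Each sum has mass $m\{\bar F(A^*)+F(B^*)\}$.

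Adding $(\mu^*,\nu^*)$ gives a mixable pair dominated by $f(x)\,dx$, with the mass in \eqref{val}. This completes the proof.\hfill$\square$

\subsection*{Proof for Theorem 2}

\step1 We prove (a). The counting process of censored observations has intensity equal to the number at risk times $d(-\log G)$. Therefore
\[
G\big(t\wedge\max_iy_i\big)^{\sqrt n}\prod_{i:\,\delta_i=0,\ y_i\le t}(1+\sqrt n/n_i)
\]
is a stochastic exponential (Andersen et al., 1993, Chapter II). It is a nonnegative local martingale starting from one. Ville's maximal inequality gives, for every $\beta\in(0,1)$,
\begin{equation}\label{band}
P\big\{G(t)\le(\alpha/(2\beta))^{1/\sqrt n}\,\widehat G(t)\text{ for all }t\big\}\ge1-\beta .
\end{equation}

Condition on the pilot, and fix $k$ and a triple allowed in \eqref{stat}. For a new subject, let $r_{xz}$ be $T_{xz}$ minus its fitted value. The contrast of the four residuals is $\Gamma_k-\widehat\gamma_k$. If $\Gamma_k=0$, the four numerators $b-r_{xz}$ or $r_{xz}-a$ in $\phi_k$ sum to $|\widehat\gamma_k|+2(b-a)\ge L$. By \eqref{clip}, the four scores then sum to at most three. They always sum to at most four. Since $V$ is independent of $(X,Z)$,
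\begin{equation}\label{ipw}
E\,\frac{\phi_k(T-\mathbf u^\top\widehat\zeta,X,Z_k)}{e_k(X,Z)}=E\sum_{x,z}\phi_k(r_{xz},x,z)\le3+\Pi_k .
\end{equation}

By \eqref{band}, $\widehat G\ge G$ with probability at least $1-\alpha/2$. On this event, the sum in \eqref{stat} is at most the average of the independent variables
\[
\frac{\delta_i\,\phi_k(y_i-\mathbf u_i^\top\widehat\zeta,X_i,Z_{ik})}{e_k(X_i,Z_i)\max\{G(y_i),\rho\}}\in\Big[0,\frac1{\kappa\rho}\Big].
\]
Their mean is at most $3+\Pi_k$, since $E(\delta\mid X,Z,V)=G(T)$. By Hoeffding's inequality, the average exceeds its mean by $\rho/\kappa$ with probability at most $\exp(-2n\rho^4)\le\alpha/(2p|\mathcal G|)$. A union bound proves (a).

\step2 We show that, under C3 and C4,
\begin{equation}\label{ulln}
\sup_{\phi}\Big|\sum_i\omega_i\phi(y_i,X_i,Z_i)-E\phi(T,X,Z)\Big|\to0\quad\text{in probability}
\end{equation}
for two classes of functions. The first is any uniformly bounded class of at most $p$ functions. The second consists of the exponential terms in \eqref{pilot}, with $\zeta$ in the sparse set.

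Fix $\eta\in(0,1)$. By C4 and continuity of the distribution of $T$, there are $\tau_n$ with $P(T>\tau_n)=\eta$ and $G(\tau_n)$ bounded away from zero. With probability tending to one, the number at risk on $(-\infty,\tau_n]$ is at least a constant multiple of $n$. On that range, $-\log\widehat G$ then differs from the Nelson-Aalen estimator by $O(n^{-1/2})$. The martingale error of that estimator has predictable variation $O(1/n)$. Lenglart's inequality gives $\sup_{t\le\tau_n}|\widehat G(t)/G(t)-1|\to0$ in probability.

Taking $\beta=1/n$ in \eqref{band} shows that $\widehat G\ge G/2$ everywhere, with probability tending to one. Let $\omega_i^\circ=\delta_iI(y_i\le\tau_n)/\{nG(y_i)\}$. Since $\rho\to0$,
\[
\sum_i|\omega_i-\omega_i^\circ|\le o_p(1)+\frac2n\sum_i\frac{\delta_iI(y_i>\tau_n)}{G(y_i)} ,
\]
and the last term has mean at most $2\eta$.

The sum $\sum_i\omega_i^\circ\phi(y_i,X_i,Z_i)$ is an average of bounded independent variables, with mean within $\eta\sup|\phi|$ of $E\phi$. For the first class, it converges to its mean uniformly by Hoeffding's inequality. For the second, each function is a mixture of indicators of sets $\{|y-\mathbf u^\top\zeta|\le x\}$. Counting supports shows that these sets form a VC class of dimension $O(s\log(2p))=o(n)$, so convergence is again uniform. Letting $\eta\to0$ proves \eqref{ulln}.

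\step3 We prove (b). The function $K(d)=E\exp\{-(\epsilon-d)^2/\theta\}$ is a multiple of the convolution of a unimodal density with a log-concave density. It is therefore unimodal (Ibragimov, 1956). It is also analytic and vanishes at infinity, so it has a unique, well-separated maximizer $d_0$.

Let $\Delta=\mathbf u^\top(\widehat\zeta-\zeta^*)$. Adding $d_0$ to the intercept of $\zeta^*$ gives a feasible point in \eqref{pilot}. Hence \eqref{ulln} yields $E\{K(\Delta)\mid\widehat\zeta\}\ge K(d_0)-o_p(1)$, which proves \eqref{cons}.

For every value of $Z_{-k}$, the contrast of $\Delta-d_0$ over the four cells equals $\widehat\gamma_k-\gamma_k$. If $|\widehat\gamma_k-\gamma_k|>4\eta$ for some $k$, C2 therefore gives $P(|\Delta-d_0|>\eta\mid\widehat\zeta)\ge\kappa$. It follows that $\max_k|\widehat\gamma_k-\gamma_k|\to0$ in probability.

Since $D_F(\gamma_0)>\xi$, there is by continuity a fixed triple with $0<L<\gamma_0+2(b-a)$ and
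\[
\Psi_0=\frac2L\Big(\int_a^{a+L}\bar F+\int_{b-L}^bF\Big)<1-\xi .
\]
Round $(a-d_0,b-d_0,L)$ to the grid. With probability tending to one, this triple is allowed in \eqref{stat} for all $k$ with $|\gamma_k|\ge\gamma_0$. The residual is $\epsilon-\Delta$, and the scores are bounded and Lipschitz. By \eqref{cons}, the expectation in \eqref{ipw} is thus $4-\Psi_0+o_p(1)$, uniformly in $k$.

Apply \eqref{ulln} to the second half, conditionally on the pilot. This gives $\widehat\Pi_k\ge1-\Psi_0-o_p(1)$ uniformly over these $k$, which proves (b).

\step4 We prove (c). Consider any population with the same distribution of $(X,Z,T)$, and let $\epsilon_{xz}$ be $T_{xz}$ minus the corresponding value of $\mathbf u^\top\zeta^*$. By C1 and C2, each $\epsilon_{xz}$ has distribution $F$. Also,
\[
\Gamma_k=\gamma_k-(\epsilon_{10}+\epsilon_{01}-\epsilon_{00}-\epsilon_{11}).
\]
Theorem 1 gives $\Pi_k\ge D_F(|\gamma_k|)$. If $\gamma_k<0$ the two blocks are exchanged, and the case $\gamma_k=0$ is trivial.

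Conversely, let $V=(\epsilon_{00},\epsilon_{01},\epsilon_{10},\epsilon_{11})$ have the optimal joint distribution, independently of $(X,Z,C)$. Set $T=\mathbf u^\top\zeta^*+\epsilon_{XZ_k}$. This population has the same distribution of $(X,Z,T,C)$ as \eqref{aft}, and it has $\Pi_k=D_F(|\gamma_k|)$.

\step5 We prove (d) by encoding $V$ in the conditioning variables, in the spirit of Shah and Peters (2020). Draw an independent copy $V(w)$ of the optimal vector for each $w\in\{0,1\}^{p-1}$, and use $V(Z_{-k})$ in place of $V$. Given these draws, $T$ is a function of $(X,Z)$.

By C2 and the chain rule, two subjects have the same $Z_{-k}$ with probability $c\le(1-2\kappa)^{p-1}=o(n^{-2})$. Over the draws, $\Pi_k$ has mean $D_F(|\gamma_k|)$ and variance at most $c$, so $H_k$ holds with probability tending to one. Averaged over the draws, the data distribution agrees with that under \eqref{aft} unless two subjects share $Z_{-k}$. This event has probability at most $2n^2c=o(1)$. Hence the power is at most $\alpha+o(1)$.\hfill$\square$

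\subsection*{Proof for Corollary 1}

The Cauchy value follows from Theorem 1 and the theorem of Puccetti et al.\ (2019) stated in Section 1, with $N=4$.

By \eqref{Psi}, $D_F(\gamma)>\xi$ if and only if there are $a,b$ with $L=\gamma+2(b-a)>0$ and
\begin{equation}\label{crit}
\gamma>\xi L+2\int_b^{b+d}\bar F+2\int_{a-d}^aF,\qquad d=\frac{L+\gamma}2=\gamma+b-a .
\end{equation}
Let $F$ have a finite mean and let $0<\xi<1/2$. Put
\[
K(\xi)=\int_0^\xi\{F^{-1}(1-u)-F^{-1}(u)\}\,du=\min_{a,b}\Big\{\xi(b-a)+\int_b^\infty\bar F+\int_{-\infty}^aF\Big\}.
\]
The minimum is attained at $a=F^{-1}(\xi)$, $b=F^{-1}(1-\xi)$. Using these values in \eqref{crit} gives $\gamma_F(\xi)\le2K(\xi)/(1-\xi)$. Letting $\xi\to0$ completes (a).

For the lower bound in (b), let $\xi\to0$ and $\gamma=\gamma_F(\xi)+\xi^2$, and choose $a,b$ satisfying \eqref{crit}. Then $\Psi<1$. Since $\Psi\to2$ uniformly as $(L,\gamma)\to0$, both $L$ and $d$ stay bounded away from zero. The two integrals in \eqref{crit} tend to zero. Hence $\liminf b$ is at least the right end of the support, and $\limsup a$ is at most the left end.

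If the support is bounded, the two integrals eventually equal the full tail integrals. Otherwise $d\to\infty$. The function $U(x)=\int_x^\infty\bar F$ is log-concave, so with $b_0$ the median, $U(b+d)\le U(b)\,U(b_0+d)/U(b_0)=o(1)U(b)$. The same holds on the left. In both cases, \eqref{crit} gives $\gamma\ge\{2-o(1)\}K(\xi)$. As $\xi^2=o(K(\xi))$, part (b) follows.\hfill$\square$

\subsection*{Proof for Proposition 1}

(a) The function $\mathbf u^\top\zeta^*-\gamma_kW_k/4$ has zero contrast in $(X,Z_k)$. Subtract it from $T$. Under the alternative, the residual has conditional density $f\{x-tW_k/(4\sqrt n)\}$.

Let $v$ be a finite sum of functions $\pm\{w(x+d)+w(x-d)-2w(x)\}$, where $d\in\R$ and $w\ge0$ is bounded with compact support. We claim that, for large $n$, the conditional densities $f+W_kv/\sqrt n$ arise in a population with $\Pi_k=0$.

List first the two cells with $W_k=1$. For a term with a plus sign, place mass $4w(x)\,dx/\sqrt n$ on the points $(x-d,x+d;\,x,x)$, and symmetrize in the first two coordinates. For a minus sign, exchange the blocks. Each first-block marginal then exceeds each second-block marginal by $2v/\sqrt n$. The density left over is therefore the same in all four cells, and it is nonnegative for large $n$. Place it on the points $(x,x;\,x,x)$. All points used have zero contrast, which proves the claim.

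Relative to $f$, the alternative has score $tW_k\dot\ell/4$ with $\dot\ell=-f'/f$, and this null has score $W_kv/f$. By local asymptotic normality and the Neyman-Pearson lemma (van der Vaart, 1998, Chapters 7 and 15), the limiting power is at most
\[
\Phi\big\{\|t\dot\ell/4-v/f\|_{L^2(F)}-\Phi^{-1}(1-\alpha)\big\}.
\]
A function in $L^2(F)$ is orthogonal to all $v/f$ exactly when its second differences vanish almost everywhere, that is, when it is affine. The infimum of the norm over $v$ is thus the norm of the projection of $t\dot\ell/4$ on the affine functions. Since $E\dot\ell(\epsilon)=0$ and $E\{\epsilon\dot\ell(\epsilon)\}=1$, this norm is $t/(4\sigma)$.

(b) Let $V=(\epsilon,N)$, where $N$ is an independent uniform draw from the four cells. Set
\[T=\mathbf u^\top\zeta^*+\epsilon-\gamma_kW_k\,I\{(X,Z_k)=N\}.\]
The last term has contrast $-\gamma_k$, so $\Gamma_k=0$. The event $\{(X,Z_k)=N\}$ has conditional probability $1/4$ given $(X,Z,\epsilon)$.

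(c) Given $Z_{-k}$, couple the conditional distributions of $T_{11}$ and $T_{00}$ countermonotonically, so that at least one of them exceeds $\tau$ almost surely. Do the same for $T_{10}$ and $T_{01}$. In the pair with the smaller sum, increase a coordinate that exceeds $\tau$ until the two sums agree. Then $\Gamma_k=0$. Since $C\le\tau$, the distribution of the observed data is unchanged.\hfill$\square$

\end{document}
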